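# Buffer Periods Are Necessary: The Price of Truthfulness in Multi-Phase Auction Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller who learns to run multi-phase auctions in an unknown Markov environment, facing bidders with discount factor $\gamma$. Known mechanisms deter manipulation by waiting about $T_\gamma=1/(1-\gamma)$ episodes before using a bid, and their guarantees rely on structure such as linearity. We determine what truthfulness costs without such structure.

First, we prove that waiting is unavoidable. Every truthful mechanism for $K$ episodes, however randomized, can be imitated by a learner that reads a given bidder's bids only $O(K/T_\gamma+\log K)$ times. For one bidder, this characterizes the time needed to learn truthfully in every class of environments. Second, we turn any reinforcement learning algorithm with regret $R$ against honest bidders into a strictly truthful mechanism, under arbitrary dynamics and value distributions. This covers problems of bounded Bellman eluder dimension. Third, we prove a matching lower bound. If the valuation class has log-cardinality $L$, then for fixed episode length and $R\ge\sqrt K$ the worst-case optimal regret of truthful mechanisms is $\tilde\Theta(\min\{K,\ RT_\gamma,\ L(R+T_\gamma)\})$.

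## 1 Introduction

Repeated auctions are tuned on data that the bidders supply. A bidder who expects today's bid to move tomorrow's prices or items has a reason to distort it. Amin et al. (2013) showed that a seller can still learn from an impatient bidder, and that she must lose $\Omega(T_\gamma)$ revenue in doing so.

Ai et al. (2026) extended this line of work to multi-phase auctions, where the items sold earlier change later values through a Markov decision process (MDP). For linear MDPs, they combine rare random offers with *buffer periods*, during which new bids are not used, and obtain $\tilde O(\sqrt K)$ regret for fixed $\gamma$. They ask whether this extends to general function approximation.

Behind that question is a more basic one. What does truthfulness cost a learning seller in a general environment, and is waiting the only way to pay for it? We answer both parts for mechanisms that are truthful whatever the bidders believe about the future.

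**Our Contributions.** There are three challenges.

First, a truthful mechanism need not look buffered. It may react slightly to every bid. It may even react fully to every bid, provided that it sells with rapidly shrinking probability. We show that such devices save no learning time, up to logarithmic factors (Theorem 3 and Corollary 4). For one bidder, the time needed to learn truthfully is essentially the least value of

$$\text{number of episodes}\;+\;T_\gamma\times\text{number of rounds of adaptivity}$$

over learners that face honest bids. Any lower bound on adaptivity therefore becomes a lower bound on mechanisms.

Second, without linear structure no covariance matrix tells the seller when to update. We give a black-box reduction whose overhead depends on the valuation class and not on the dynamics (Theorem 5). It answers the question of Ai et al. for bounded Bellman eluder dimension (Corollary 6).

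Third, to our knowledge no existing lower bound rules out regret $\tilde O(R+T_\gamma)$ in every environment. We show that this rate is impossible and that our upper bounds are tight (Theorem 7). For example, when $R=L=T_\gamma=\sqrt K$, every truthful mechanism can be forced to have regret $\Omega(K/\log K)$.

### 1.1 Related Works

**Learning from Impatient Bidders.** Random offers and slow updates appear in Amin et al. (2013) and Golrezaei et al. (2019, 2023). Liu et al. (2018) use differential privacy instead. Haghtalab et al. (2022) show that delayed feedback *suffices* in general Stackelberg games. Their generic conversion multiplies regret by the delay, and they obtain additive bounds for particular problems. Theorem 3 is a converse for auctions. For one fixed value, Zuo (2026) shows that the optimal regret with menus is $\Theta(T_\gamma)$.

**The Price of Truthfulness.** Babaioff et al. (2009) and Devanur and Kakade (2009) are closest in spirit to our lower bounds. They show that deterministic truthful pay-per-click auctions must separate exploration from exploitation. There the private information is one number and the learning signal is public, and randomization removes the obstruction (Babaioff et al., 2010). Here the learning signal is itself private, and our results cover randomized mechanisms.

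**Learning with Limited Adaptivity.** Xiong et al. (2023) and Yang et al. (2023) treat rare switching and delay under structural conditions on the MDP. Our simulation borrows rejection sampling of transcripts from protocol compression (Barak et al., 2010) and speculative decoding (Leviathan et al., 2023). Our estimator combines tempered posteriors (Zhang, 2006), the metric median (Hsu and Sabato, 2016), and lazy updates (Abbasi-Yadkori et al., 2011). Restarting a learner whose reward falls behind appears in Foster et al. (2023).

**Notations.** We write $C,c$ for absolute constants, and $\tilde O$ hides logarithmic factors. The Hellinger metric is given by $\mathrm{hel}(P,Q)^2=1-\sum_v\sqrt{P(v)Q(v)}$. It satisfies $\mathrm{TV}\le\sqrt2\,\mathrm{hel}$.

## 2 Preliminaries

**Environments.** There are $N$ bidders and $K\ge3$ episodes of $H$ steps, each starting from the same state. The sets of states and items are finite, but their sizes enter no bound. Bids and values lie in the grid $\mathbb G=\{0,1/G,\dots,1\}$.

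At step $h$ and public state $x$, the seller offers an item $\upsilon$. We call $(h,x,\upsilon)$ the *context*. An *environment* is a pair $(\mathbb P,F)$. Given the context, the vector of values is drawn from the *valuation model* $F$, and the next state is drawn independently from $\mathbb P$. Values may be correlated across bidders. We normalize them to be at most $1/2$, so the bid range extends to twice the largest value.

**Auctions and Policies.** An *auction* is a possibly randomized one-shot rule in which truthful bidding is dominant. At most one bidder wins, he pays between zero and his bid, and the others pay nothing. Second-price auctions with personalized reserves and Myerson's auction are examples.

A *policy* $\pi=(g,a)$ consists of an *item rule* $g$ and an *auction rule* $a$, both functions of $(h,x)$. Let $V^\pi$ be its expected revenue per episode under honest bids, and let $V_i^\pi$ be the part paid by bidder $i$.

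**Performance Metric.** A *mechanism* chooses $\pi_k=(g_k,a_k)$ before episode $k$, using past states, past bids and private randomness. It announces $g_k$. Given a comparator set $\Pi$ of policies, put $V^*=\sup_{\pi\in\Pi}V^\pi$ and

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^*-\mathbb E\,V^{\pi_k}\big),$$

where bids are honest. A *learner* is a mechanism on which we impose no incentive constraint.

**Impatient Bidders.** A bidder's utility is his value for the items won minus his payments, with episode $k$ weighted by $\gamma^k$. We assume that $\gamma\in[1/2,1)$ is known, so $1/T_\gamma\le\log(1/\gamma)\le2/T_\gamma$. The seller does not know what a bidder believes about the future.

**Definition 1.** A *scenario* for bidder $i$ is any randomized rule that generates the states, his values in $\mathbb G$, and his rivals' bids, from the item rules announced so far and its own earlier output. A mechanism is *truthful* if honest bidding maximizes each bidder's expected utility in every scenario. It is *strictly truthful* if every maximizing strategy is almost surely honest.

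As in the multi-phase model itself, a scenario lets later values depend on earlier items.

**Batched Learners.** A *batched learner* plays its episodes in batches and fixes the size of a batch when it begins. It sees states immediately, but it sees the bids of a batch only when that batch ends. It is *batched for bidder $i$* if only his bids are withheld in this way.

## 3 Buffer Periods Are Necessary

We first record why waiting suffices. Call a mechanism *$D$-buffered* if $\pi_k$ depends only on bids from episodes up to $k-D$. To *audit at rate $\beta$* is to replace each auction, with probability $\beta$ and after bids are submitted, by an offer to a uniformly random bidder at a uniformly random price in $\{(j-\frac12)/G:1\le j\le G\}$. The next lemma is a version of the argument of Amin et al. (2013) and Ai et al. (2026).

**Lemma 2.** Let $D(\beta)=\lceil T_\gamma\log(4NG^2HT_\gamma/\beta)\rceil$. A $D(\beta)$-buffered mechanism audited at rate $\beta$ is strictly truthful. Honest bidding is also the only sequentially rational profile in the game among the bidders.

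### 3.1 The REPLAY Learner

Fix any truthful mechanism and a bidder $i$. We construct a batched learner that imitates the mechanism.

Record an episode as $(g,\mathbf x,\mathbf b)$, where $\mathbf b$ lists the bids of bidder $i$ and $\mathbf x$ lists the states and the other bids. A *history* $\eta$ is a sequence of such records. A *position* $z=(\eta,g)$ also includes the next item rule.

Let $\sigma(g\mid\eta)$ be the conditional law of the next item rule. Let $\bar q$ and $\bar p$ be the expected number of items that $i$ wins in an episode and his expected payment, given the history and that episode's record. These quantities depend only on the mechanism. At histories that the mechanism cannot produce, choose $\sigma$ arbitrarily and set $\bar q=\bar p=0$.

**Addressing Challenge 1: Hidden Adaptivity.** We measure the largest rent that the bidder could still hope for. For a history $\eta$ of $k-1$ episodes, define

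$$\Phi(\eta,g)=\max_{\mathbf x,\mathbf b}\big\{\gamma^k(\bar q-\bar p)+\Phi(\eta,g,\mathbf x,\mathbf b)\big\},\qquad \Phi(\eta)=\sum_g\sigma(g\mid\eta)\,\Phi(\eta,g). \tag{1}$$

After episode $K$ a dummy item rule is announced and $\Phi=0$. Thus $\Phi\in[0,HK]$ is the best continuation utility of a bidder whose values all equal $1$. We will show that the mechanism can react to bids only by spending $\Phi$.

Start from a position $z_0=(\eta_0,g_1)$, and number the following episodes $j=1,2,\dots$. Let $\eta_j$ be the history after $j$ of them. Let $\eta_j^0$ be the same history with the $j$ new bid vectors of bidder $i$ replaced by zeros. Put

$$\sigma_j(g)=\sigma(g\mid\eta_j),\qquad \theta_j(g)=\sigma(g\mid\eta^0_j)\,\frac{\Phi(\eta^0_j,g)}{\Phi(\eta^0_j)},$$

with $\theta_j=\sigma(\cdot\mid\eta_j^0)$ if $\Phi(\eta^0_j)=0$. The *proposal* $\theta_j$ uses no new bid of bidder $i$. Define

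$$\ell_1=1,\qquad \ell_{j+1}=\ell_j\,\frac{\sigma_j(g_{j+1})}{\theta_j(g_{j+1})},\qquad \lambda_j=\sigma_j\{g:\ \ell_j\sigma_j(g)>8\theta_j(g)\}.$$

Let $w=\lceil T_\gamma\rceil$. We distinguish two events at index $j$:

- An *alarm* occurs if $\ell_{j+1}>8$. Under the mechanism it has conditional probability $\lambda_j$.
- A *timeout* occurs if $\lambda_1+\dots+\lambda_j\ge1$, or $j=w$, or $\eta_j$ has $K$ episodes.

Let $\tau$ be the first index with an alarm or a timeout. The *segment* from $z_0$ ends at the position $(\eta_\tau,g_{\tau+1})$. Put $s_j=1$ at a timeout and $s_j=\lambda_j$ otherwise.

> **Algorithm 1: REPLAY.** Set $\phi=\gamma^K\delta/6$, draw $g\sim\sigma(\cdot\mid\emptyset)$, and let $z=(\emptyset,g)$. While $\Phi(z)\ge3\phi$, do the following.
> 1. Play a batch of $w$ episodes from $z_0=z$, or fewer if the history would exceed $K$ episodes. Use the item rule of $z$ first, and then draw $g_{j+1}\sim\theta_j$.
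> 2. Read the bids. Select an index $j\le\tau$ with probability $\ell_js_j/16$. With the remaining probability, discard the batch and return to Step 1.
> 3. Draw $g\sim\sigma_j$, conditioned on an alarm unless $j$ is a timeout. Set $z=(\eta_j,g)$.
>
> For each episode $k$ of the final history, output $\pi'_k=(g_k,a_k)$, drawing $a_k$ from the mechanism's conditional law given the position before episode $k$. Choose the other outputs arbitrarily.

### 3.2 Characterization of Learning Time

**Theorem 3.** Fix a truthful mechanism, a bidder $i$, and $\delta\in(0,1]$. There is a learner, batched for $i$, that uses at most

$$C\Big(\frac K{T_\gamma}+\log\frac{2HK}\delta\Big)$$

batches of at most $\lceil T_\gamma\rceil$ episodes each, and outputs policies $\pi_1',\dots,\pi_K'$ with the following property. In every environment and for every $k$,

$$\mathbb E\,V_i^{\pi'_k}\ \ge\ \mathbb E\,V_i^{\pi_k}-\delta .$$

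*Proof.* See Appendix A. ∎

The theorem concerns the revenue from bidder $i$ because a bidder who is never allowed to win has no reason to lie. He can be consulted without delay.

Now let $N=1$ and fix any class $\mathcal M$ of environments. Let $\mathsf T(\epsilon)$ be the least $K$ for which some truthful mechanism has $\mathbb EV^{\pi_K}\ge V^*-\epsilon$ throughout $\mathcal M$. Let $\mathsf B(\epsilon)$ be the least value of $n+rT_\gamma$ for which some learner, using $n$ episodes in $r\ge1$ batches, outputs a policy with the same guarantee.

**Corollary 4.** For every class $\mathcal M$ with one bidder and every $\epsilon\in(0,1]$,

$$\mathsf B(2\epsilon)\le C\Big(\mathsf T(\epsilon)+T_\gamma\log\frac{2H\,\mathsf T(\epsilon)}\epsilon\Big),\qquad \mathsf T(2\epsilon)\le C\,\mathsf B(\epsilon)\log\frac{4G^2H^2T_\gamma}\epsilon .$$

Thus $\mathsf T+T_\gamma$ and $\mathsf B$ agree up to logarithmic factors and a factor of two in accuracy. The second bound is attained by batches separated by buffer periods.

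## 4 Regret in General Environments

Suppose that the valuation models in $\mathcal M$ belong to a known finite set $\mathcal F$. The dynamics are unrestricted. Put $L=\log(|\mathcal F|HK)$ and $n=\lceil K/L\rceil$. We are given a learner $\mathsf A$ that chooses policies in $\Pi$ and has regret at most $R$ over $n$ episodes, throughout $\mathcal M$.

### 4.1 The STAR Mechanism

**Addressing Challenge 2: No Structure.** We never show a bid to $\mathsf A$. It receives real states together with *synthetic* values drawn from an old estimate of $F$. The estimate must be accurate and must change rarely.

Number the steps $t=1,\dots,HK$, with contexts $c_t$ and bid vectors $v_t$. Define weights on $\mathcal F$ by

$$\mu_t(F)\propto\prod_{s<t}\sqrt{F(v_s\mid c_s)},$$

and take them uniform if all the products vanish.

For weights $\mu$ and a context $c$, let $\rho(F)$ be the least radius of a closed Hellinger ball around $F(c)$ that contains $F'(c)$ with probability more than $1/2$ when $F'\sim\mu$. The *center* of $\mu$ at $c$ is $F(c)$ for an $F\in\mathcal F$ that minimizes $\rho(F)$.

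We keep an *anchor* $\bar\mu$, initially $\mu_1$. Whenever $\mathrm{TV}(\mu_t,\bar\mu)>1/4$, we *switch* by setting $\bar\mu=\mu_t$. The estimate $\hat F_t$ is the center of the current anchor.

Synthetic values may still mislead $\mathsf A$. We therefore run it in short trials and abort any trial that falls behind a revenue floor.

> **Algorithm 2: Synthetic Trials with Audits and Restarts (STAR).** Set $\beta=1/(HK)$, $D=D(\beta)$, $B=10R+3H\sqrt n+HD$ and $u_0=0$. Let $Q$ be the least odd integer above $26000L$. Audit at rate $\beta$. For stages $s=0,1,\dots$, put $m_s=\min\{2^sD,n\}$ and run $Q$ trials as follows.
> 1. Start a fresh copy of $\mathsf A$ and follow it for $m_s$ episodes. At step $t$, give it the real state and values drawn from $\tilde F_t(c_t)$, where $\tilde F_t=\hat F_{\max\{1,t-HD\}}$.
> 2. Let $S_j$ be the revenue that its auctions would earn on the synthetic values in its first $j$ episodes. Abort the trial if $S_j<ju_s-B$.
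> 3. Give the trial the score $S_{m_s}$, or $0$ if it was aborted.
>
> After the stage, set $u_{s+1}=\max\{0,(\text{median score}-B)/m_s\}$.

### 4.2 Regret Upper Bound

**Theorem 5.** STAR is strictly truthful, and in every environment of $\mathcal M$,

$$\mathrm{Regret}(K)\le C\,L\log K\cdot\big(R+H\sqrt n+HD\big)=\tilde O\big(LR+H\sqrt{LK}+HLT_\gamma\big),$$

where the last expression assumes $L\le K$.

*Proof.* See Appendix B. ∎

An infinite valuation class can be replaced by a cover of Hellinger radius $(HK)^{-3}$, uniform over contexts. Moving to the nearest element changes the law of the interaction by $O((HK)^{-2})$ in total variation. Hence it changes $R$ and the regret by $O(1)$.

To apply the theorem, regard the honest problem as an MDP whose action is an item and an auction, and whose reward is the payment divided by $H$. Consider a class of Q-functions that contains $Q^*$ and is closed under the Bellman operator. Let $\mathcal N$ be its covering number at scale $1/n$, and let $d$ be its Bellman eluder dimension at scale $1/\sqrt n$. Jin et al. (2021) prove that their algorithm GOLF has regret $O(H\sqrt{dn\log(\mathcal NnH/\delta)})$ with probability $1-\delta$. They state this for deterministic rewards and note that it extends to random ones. Taking $\mathsf A$ to be GOLF gives the following.

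**Corollary 6.** Under these conditions, STAR has regret $\tilde O(H^2\sqrt{dLK\log\mathcal N}+HLT_\gamma)$.

No density, smoothness or log-concavity of the values is needed.

### 4.3 Regret Lower Bound

**Addressing Challenge 3: The Cost of Waiting.** Theorem 3 lets us prove lower bounds against batched learners only. We use two classes of environments. One needs many batches, and the other needs either many batches or many episodes.

**Theorem 7.** Let $N=H=1$, $G=4K^5$ and $K\ge C$. Suppose that $C\log^2K\le R,L\le K$ and $T_\gamma\le K$. There is a class with $\log|\mathcal F|\le L$ on which some learner has regret at most $R$, but every truthful mechanism has, in some environment,

$$\mathrm{Regret}(K)\ \ge\ c\,\min\Big\{K,\ RT_\gamma,\ \frac{L(R+T_\gamma)}{\log K}\Big\}.$$

*Proof.* See Appendix C. ∎

Each term has a matching upper bound. The first is trivial. For the second, run $D$ copies of a learner in rotation (Weinberger and Ordentlich, 2002) and apply Lemma 2. The third is Theorem 5. So for fixed $H$ and $R\ge\sqrt K$, the worst-case optimal regret of truthful mechanisms is $\tilde\Theta(\min\{K,RT_\gamma,L(R+T_\gamma)\})$.

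## 5 Proof Sketch

**Step 1: Payments use up rent.** A bidder who pays at most $1/2$ for an item would have gained at least that much had his value been $1$. So expected discounted payments are bounded by the expected decrease of $\Phi$.

**Step 2: Payments bound influence.** Consider a bidder whose values are zero now and become $1$ if the announcements take a particular course. He could steer them by imitating an honest bidder with real values. Truthfulness means that he gains no more from this than he pays. Hence the mechanism stays close to the proposal unless $\Phi$ falls.

**Step 3: Rent can fall only so far.** The rent starts below $HK$. Once it is well below $\gamma^K$, almost no revenue remains. This leaves room for only $O(K/T_\gamma+\log(HK/\delta))$ alarms, and rejection sampling reproduces the mechanism exactly between them.

**Step 4: Old estimates are enough.** Our estimate has total squared error $O(L)$ and switches $O(L)$ times. So only $O(L)$ trials receive noticeably wrong data, and the floor caps the loss in each.

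## 6 Conclusion and Discussion

We have shown that buffer periods are an essentially optimal way to learn truthfully from an impatient bidder, in every class of environments. We have also determined their worst-case cost in regret.

The results have limits. The lower bounds concern mechanisms that are truthful under all beliefs, and they do not exclude better mechanisms that tolerate lying or assume correct beliefs. The class-by-class characterization concerns learning time with one bidder, whereas for regret our bounds are tight in the worst case. Bids lie on a grid, although $G$ enters only logarithmically. STAR enumerates $\mathcal F$, and it is not meant to improve on algorithms tailored to linear models. We leave open a characterization for several bidders, and the extension to dynamics that depend on who wins.

## Appendix A. Omitted Proofs in Section 3

### A.1 Proof of Lemma 2

We use backward induction on steps. Suppose that the bidder is honest after the current step, which lies in episode $k$. For the last claim of the lemma, suppose the same of his rivals.

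If his bid differs from his value, some audit price lies strictly between the two, at distance at least $1/(2G)$ from the value. It is offered to him with probability $\beta/(NG)$. In all other cases honesty is weakly better. So the lie costs at least $\gamma^k\beta/(2NG^2)$ now.

The lie affects no other step before episode $k+D$. From then on, an honest bidder's total utility lies between $0$ and $\gamma^{k+D}HT_\gamma\le\gamma^k\beta/(4NG^2)$. Hence honesty is strictly better now. ∎

### A.2 Useful Lemmas for Proving Theorem 3

**Lemma 8.** Each of the following holds with probability at least $1-\delta$, simultaneously for all partial sums.

(a) If $\xi_j>0$ and $\mathbb E[\xi_j\mid\text{past}]\le1-q_j$ with $q_j$ predictable, then $\sum q_j\le\log(1/\delta)-\log\prod\xi_j$.

(b) If $\kappa_j\in\{0,1\}$ has conditional mean $p_j$, then $\sum\kappa_j\le2\sum p_j+\log(1/\delta)$.

*Proof.* Apply Ville's inequality to the supermartingales $\prod\xi_je^{q_j}$ and $\prod e^{\kappa_j-2p_j}$. ∎

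Fix an environment and a position $z_0$ that honest play reaches with positive probability. A *path* lists the subsequent episodes, with their item rules, states and values, possibly followed by the next item rule.

We use three laws on paths. In all three, states and values come from the environment. They differ only in the law of $g_{j+1}$:

- under $P_{\rm real}$ it is $\sigma_j$;
- under $P_{\rm sil}$ it is $\sigma(\cdot\mid\eta_j^0)$;
- under $P_{\rm prop}$ it is $\theta_j$.

Below, $\mathbb E$ refers to $P_{\rm real}$, and $z'$ is the position at which the segment ends.

**Lemma 9.** Each batch of REPLAY is kept with probability $1/16$. Given that it is kept, the new position has the law of $z'$ under $P_{\rm real}$.

*Proof.* We have $\ell_j\le8$ for $j\le\tau$, and $\sum_{j<\tau}\lambda_j<1$. Thus $\sum_{j\le\tau}\ell_js_j\le16$, so Step 2 is well defined.

Let $y$ be a path of $j$ episodes with no alarm or timeout before $j$. Then $P_{\rm real}(y)=\ell_jP_{\rm prop}(y)$. The real segment consists of exactly these episodes with probability $P_{\rm real}(y)s_j$. REPLAY selects $y$ with probability $P_{\rm prop}(y)\ell_js_j/16$, which is $1/16$ of that. Step 3 then draws the next item rule from its correct conditional law. ∎

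**Lemma 10.** Under honest play from $z_0$, the expected discounted payment of bidder $i$ up to any stopping position $z''$ is at most $\Phi(z_0)-\mathbb E\Phi(z'')$.

*Proof.* Honest bids are at most $1/2$, so $\bar p\le\bar q/2$ and hence $\bar p\le\bar q-\bar p$. By (1), $\Phi$ plus the accumulated discounted payments is a supermartingale. ∎

The next lemma is the only place where truthfulness is used.

**Lemma 11.** Let $E$ be any set of paths $(\eta_\tau,g_{\tau+1})$ at which the real segment can end. Then

$$\mathbb E[\mathbf 1_E\,\Phi(z')]\ \le\ \Phi(z_0)\,P_{\rm prop}(E)+\big(\Phi(z_0)-\mathbb E\Phi(z')\big).$$

*Proof.* Draw in advance an independent value vector from $F$ for every episode and context. Fix this table, and call bidder $i$'s entries his *labels*. Consider the following scenario.

1. It reproduces the states, values and rival bids of $z_0$ for as long as the announcements agree with $z_0$. After a disagreement, his values are zero forever.
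2. From $z_0$ on, states follow $\mathbb P$, rivals bid their table entries, and his values are zero. The scenario tracks the path formed with the labels in place of his values.
3. If this path completes a member $y$ of $E$, all his values become $1$. States and rival bids then follow the maximizers in (1), computed from the position $z(y)$ in which he has bid his labels.

For $y\in E$, let $z^0(y)$ be the position $z(y)$ with his bids after $z_0$ replaced by zeros. We compare two strategies, conditionally on reaching $z_0$, and average over the table.

An honest bidder bids zero and pays nothing until a member of $E$ is completed. Until then the path has law $P_{\rm sil}$. By (1), he earns at most $\sum_{y\in E}P_{\rm sil}(y)\,\Phi(z^0(y))$.

A deviating bidder bids his labels until the segment ends. He then follows the maximizers in (1) on $E$, and bids zero otherwise. His path has law $P_{\rm real}$. He earns $\mathbb E[\mathbf 1_E\Phi(z')]$ minus his discounted payments during the segment.

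The two strategies agree unless $z_0$ is reached. Truthfulness and Lemma 10 therefore give

$$\mathbb E[\mathbf 1_E\Phi(z')]\le\sum_{y\in E}P_{\rm sil}(y)\,\Phi(z^0(y))+\Phi(z_0)-\mathbb E\Phi(z').$$

It remains to show that $P_{\rm sil}(y)\Phi(z^0(y))\le\Phi(z_0)P_{\rm prop}(y)$. We may assume that the left side is positive, and then all denominators below are positive. Write $z^0_j=(\eta_j^0,g_{j+1})$, with $z_0^0=z_0$. By (1), $\Phi(\eta_j^0)\le\Phi(z^0_{j-1})$. Therefore

$$\theta_j(g_{j+1})\ \ge\ \sigma(g_{j+1}\mid\eta_j^0)\,\frac{\Phi(z_j^0)}{\Phi(z^0_{j-1})}.$$

Multiplying over $j$ proves the claim. ∎

Put $\Psi=\Phi+\phi$, $Y=\Psi(z')/\Psi(z_0)$ and $q=1-\mathbb E\sqrt Y$. Call a segment *early* if it has fewer than $w$ episodes and ends before episode $K$.

**Lemma 12.** If $\Phi(z_0)\ge3\phi$, the segment is early with probability at most $48q$.

*Proof.* Lemma 10 gives $\mathbb EY\le1$. We also have the identity

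$$2q=(1-\mathbb EY)+\mathbb E(1-\sqrt Y)^2. \tag{2}$$

Let $A$ be the event of an alarm at $\tau$, and let $E=A\cap\{Y\ge1/2\}$. Since $\phi\le\Psi(z_0)/4$, we have $\Phi(z')\ge\Psi(z_0)/4$ on $E$. By the definition of an alarm, $P_{\rm prop}(E)\le P_{\rm real}(E)/8$. Dividing Lemma 11 by $\Psi(z_0)$ gives

$$\tfrac14P_{\rm real}(E)\le\tfrac18P_{\rm real}(E)+(1-\mathbb EY).$$

So $P_{\rm real}(E)\le8(1-\mathbb EY)$. Markov's inequality gives $P_{\rm real}(Y<1/2)\le12\,\mathbb E(1-\sqrt Y)^2$. By (2), $P_{\rm real}(A)\le24q$.

An early segment has either an alarm or $\sum_{j\le\tau}\lambda_j\ge1$. Since $\mathbb E\sum_{j\le\tau}\lambda_j=P_{\rm real}(A)$, the second event also has probability at most $24q$. ∎

### A.3 Proof of Theorem 3

First run REPLAY with no limit on batches. By Lemma 9, the positions it visits are distributed as the ends of successive segments of the real mechanism.

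Let $\delta'=\delta/(6H)$. The product of the ratios $Y$ over all segments is at least $\phi/(HK+\phi)$. Apply Lemma 8(a) with $\xi=\sqrt Y$. With probability at least $1-\delta'$,

$$\sum q\le\log\frac1{\delta'}+\frac12\log\frac{HK+\phi}\phi\le C\Big(\frac K{T_\gamma}+\log\frac{2HK}\delta\Big).$$

By Lemmas 12 and 8(b), the number of early segments obeys a bound of the same form, except with further probability $\delta'$. There are at most $K/w+1$ other segments. Let $S$ be the resulting bound on the total.

Each batch is kept with conditional probability $1/16$. By a Chernoff bound, $32S+128\log(1/\delta')$ batches suffice to keep $S$ of them, except with probability $\delta'$. We halt REPLAY at that limit. This changes each expected revenue by at most $3\delta'H=\delta/2$.

Now fix $k$. Whether the unlimited run includes episode $k$ is determined by the position before that episode. If it does, $\pi_k'$ has the same conditional law as $\pi_k$. If it does not, the run stopped at a position $z$ with $\Phi(z)<3\phi$. By Lemma 10, the mechanism's conditional expected revenue from $i$ in episode $k$ is then at most $3\phi\gamma^{-K}=\delta/2$. Adding the two losses completes the proof. ∎

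### A.4 Proof of Corollary 4

The first inequality is Theorem 3 with $\delta=\epsilon$ and $k=K$.

For the second, put $\beta=\epsilon/H$. Run the batched learner, insert $D(\beta)$ buffer episodes after each batch, and audit at rate $\beta$. Use the learner's output in episode $n+rD(\beta)+1$. This mechanism is truthful by Lemma 2. Audits cost at most $\epsilon$ in the last episode. ∎

## Appendix B. Omitted Proof in Section 4.2

STAR is $D$-buffered, so Lemma 2 gives strict truthfulness. We may therefore take bids to be honest. Let $F^*$ be the true valuation model. We may also assume $D\le n$, since otherwise the bound exceeds $HK$.

### B.1 Useful Lemmas for Proving Theorem 5

**Lemma 13.** With probability at least $1-2/(HK)$, there are at most $9L$ switches and

$$\sum_t\mathrm{hel}\big(\hat F_t(c_t),F^*(c_t)\big)^2\le16L.$$

*Proof. Accuracy.* Fix $t$. Evaluate all distances at $c_t$ and all radii under the current anchor $\bar\mu$.

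The ball of radius $\rho(F^*)$ around $F^*$ and the ball of radius at most $\rho(F^*)$ around the center both have mass above $1/2$. So they intersect, and $\mathrm{hel}(\hat F_t,F^*)\le2\rho(F^*)$.

By minimality of $\rho(F^*)$, models at distance at least $\rho(F^*)$ from $F^*$ have $\bar\mu$-mass at least $1/2$. They therefore have $\mu_t$-mass at least $1/4$. Thus

$$\mathbb E_{F\sim\mu_t}\mathrm{hel}(F,F^*)^2\ge\tfrac1{16}\mathrm{hel}(\hat F_t,F^*)^2.$$

Define

$$W_t=\frac1{|\mathcal F|}\sum_{F}\prod_{s<t}\sqrt{\frac{F(v_s\mid c_s)}{F^*(v_s\mid c_s)}}.$$

Then $W_1=1$ and $W_t\ge1/|\mathcal F|$. Given the past and $c_t$, the mean of $W_{t+1}/W_t$ is $1-\mathbb E_{\mu_t}\mathrm{hel}(F,F^*)^2$. Lemma 8(a) with $\delta=1/(HK)$ gives the error bound.

*Switches.* Let $t_0=1$, and let $t_1<\dots<t_J$ be the switch times. Let $\Lambda_j(F)$ be the likelihood ratio of $F$ to $F^*$ over the steps in $[t_j,t_{j+1})$. Put $Z_j=\mathbb E_{F\sim\mu_{t_j}}\Lambda_j(F)$. Since $\chi^2\ge4\,\mathrm{TV}^2$,

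$$\frac54\le1+\chi^2(\mu_{t_{j+1}}\,\|\,\mu_{t_j})=Z_j\Big(\frac{W_{t_j}}{W_{t_{j+1}}}\Big)^2.$$

Multiplying gives $(5/4)^J\le|\mathcal F|^2\prod_jZ_j$.

The product of the completed $Z_j$ and the running value of the current one is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $HK$ with probability at least $1-1/(HK)$. Then $J\le2L/\log(5/4)\le9L$. ∎

Write $e_t=\mathrm{hel}(\tilde F_t(c_t),F^*(c_t))^2$. Call a trial *good* if $|S_j-jV^*|\le B$ after each of its episodes. Call it *accurate* if its $e_t$ sum to at most $1/200$.

**Lemma 14.** Given the past, a trial is accurate but not good with probability at most $1/4$.

*Proof.* Consider an ideal trial whose synthetic values come from $F^*$. In it, $\mathsf A$ faces the true environment. Its regret in each episode is nonnegative. By Markov's inequality, every partial sum of these regrets is at most $10R$ with probability at least $9/10$.

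By Kolmogorov's inequality, $S_j$ stays within $3H\sqrt n$ of the sum of the values of its policies, except with probability $1/36$. So the ideal trial fails to be good with probability at most $1/10+1/36$.

Next consider a hybrid trial. It follows the real one, but draws synthetic values from $F^*$ from the first step at which the running sum of $e_t$ would exceed $1/200$. It coincides with the real trial whenever that trial is accurate.

Let $e'_t$ be the hybrid's squared errors, so that $\sum e_t'\le1/200$ always. Let $\Lambda$ be its likelihood ratio to the ideal trial. Under the ideal law, $\sqrt\Lambda/\prod(1-e'_t)$ has mean one. Hence $\mathbb E\sqrt\Lambda\ge1-1/200$, and the two laws are within $1/10$ in total variation. Finally, $1/10+1/36+1/10<1/4$. ∎

### B.2 Proof of Theorem 5

**Most trials are good.** Call step $t$ *stale* if $\tilde F_t\neq\hat F_t$. On the event of Lemma 13, the stale steps are covered by $9L$ windows of $HD$ steps each.

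Every completed trial lasts at least $D$ episodes, because an abort requires $jH\ge ju_s>B\ge HD$. So each window meets at most two trials. At most $3200L$ trials without a stale step are inaccurate. In total, at most $3218L<Q/8$ trials are inaccurate.

By Lemma 14 and Azuma's inequality, a stage has more than $3Q/8$ trials that are accurate but not good with probability at most $e^{-Q/32}$. So, outside an event of probability $3/(HK)$, Lemma 13 holds and most trials in every completed stage are good. The exceptional event contributes $O(1)$ to the regret, and we work outside it.

**The floors are correct.** Suppose that $u_s\le V^*$, as holds for $s=0$. Then no good trial of stage $s$ is aborted. So the median score is within $B$ of $m_sV^*$, and

$$V^*-2B/m_s\le u_{s+1}\le V^*.$$

By induction, $m_s(V^*-u_s)\le4B$ in every stage. For $s=0$ this follows from $m_0H\le B$.

**Synthetic regret.** A trial that runs for $j$ episodes has $S_j\ge(j-1)u_s-B$. Hence

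$$jV^*-S_j\le4B+B+H\le6B.$$

A completed stage with $m_s=n$ lasts at least $Qn/2\ge K$ episodes. So there are $O(\log K)$ stages, and the synthetic revenue falls short of $KV^*$ by $O(LB\log K)$.

**Real revenue.** At step $t$, the conditional means of real and synthetic revenue differ by at most $\sqrt{2e_t}$, apart from audits. We treat stale steps separately and apply Cauchy–Schwarz to the others:

$$\sum_t\sqrt{2e_t}\le\sqrt{32HKL}+9\sqrt2\,LHD=O(LB).$$

Audits cost at most $\beta HK=1$. Adding these terms proves the theorem. ∎

## Appendix C. Omitted Proof in Section 4.3

Put $\iota=\log K$ and $A=K^5$. There is one state, and $\Pi$ contains all policies. The items are the nodes of an $A$-ary tree of depth $m$. A value $a/G\le1/4$ at an internal node *points* to its child $a\in\{1,\dots,A\}$. Some leaves are *prizes* and have value $1/2$. All other values are zero.

In both classes below, following pointers from the root leads to a prize in $m$ episodes. So $V^*=1/2$, and there is a learner with regret at most $m$.

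### C.1 Useful Lemmas for Proving Theorem 7

Consider a learner that uses $r$ batches and $n\le K^2$ episodes in total, and then outputs an item. We treat the output as one more batch. We may fix the learner's random seed.

**Lemma 15.** There is a class with $\log|\mathcal F|=5m\iota$ in which, if $r<m$, the output is a prize with probability below $1/2$ in some environment.

*Proof.* We use pointer chasing (see Nisan and Wigderson, 1993). For each leaf $(a_1,\dots,a_m)$, take the model in which this leaf is the only prize and its ancestors point toward it. Draw the leaf uniformly.

Consider a modified run in which batch $j$ is answered using only the first $j$ pointers, with zeros elsewhere. In this run, batch $j$ depends only on $a_1,\dots,a_{j-1}$. Each of its items therefore lies in the subtree rooted at $(a_1,\dots,a_j)$ with probability at most $1/A$.

If this never happens for $j\le r+1$, the modified run is the real run and the output is not the prize. So the success probability is at most $(n+1)/A$. ∎

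**Lemma 16.** Let $28\iota\le m\le K$ and $L\ge C\iota^2$. There is a class with $\log|\mathcal F|\le L$ in which, if $r<m/2$ and $n\le Lm/(56\iota)$, the output is a prize with probability below $1/2$ in some environment.

*Proof.* Choose $\epsilon\in[6\iota/m,7\iota/m]$ with $\epsilon A$ an integer. A model marks $\epsilon A$ of the edges leaving each internal node as *traps*. Each time an internal node is offered, it points along a uniformly random edge that is not a trap. A leaf is a prize if its path contains no trap.

*Choosing the class.* Draw $\lfloor e^L\rfloor$ models independently and uniformly, and let $\mathcal F$ be the resulting multiset.

Let $E$ be a set of at most $\min\{K^2,Lm/(56\iota)\}$ edges. A random model has no trap in $E$ with probability

$$p_E\ge(1-2\epsilon)^{|E|}\ge e^{-4\epsilon|E|}\ge e^{-L/2}.$$

Let $y$ be a leaf whose path has at least $m/2$ edges outside $E$. Given that $E$ has no trap, $y$ is a prize with probability at most $(1-\epsilon)^{m/2}\le K^{-3}$.

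There are at most $e^{K^4}$ pairs $(E,y)$, while $|\mathcal F|\,p_EK^{-3}\ge K^7$. By Chernoff bounds and a union bound, we can fix $\mathcal F$ so that the following holds for all such pairs:

$$\text{among the models with no trap in }E,\text{ the leaf }y\text{ is a prize in at most a fraction }4K^{-3}. \tag{3}$$

*Bounding the learner.* Draw the model uniformly from $\mathcal F$. Consider a modified run in which every leaf has value zero. It agrees with the real run up to the choice of the first batch that contains a prize. So it suffices to bound the probability that the modified run ever selects a prize.

Let $E$ be the set of edges pointed along before a given batch. All models with no trap in $E$ give the observations the same likelihood, so the posterior is uniform on them. By (3), the probability of ever selecting a prize with at least $m/2$ edges outside the current $E$ is at most $4(n+1)K^{-3}$.

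Any other leaf has more than $m/2>r$ edges in $E$. Two of those edges were then revealed in the same batch. So one item of that batch pointed toward another item of the same batch. For each pair of items this has probability at most $2/A$, so it has probability at most $2n^2/A$ in total.

The two bounds sum to $O(1/K)$. ∎

### C.2 Proof of Theorem 7

Let $K'\le K$. A truthful mechanism remains truthful when cut off after $K'$ episodes, since a scenario may set all later values to zero. Regret in each episode is nonnegative here, so it suffices to bound the regret of the first $K'$ episodes.

Suppose that this regret is below $K'/16$ throughout the class. Apply Theorem 3 with $\delta=1/16$, and output a uniformly random $\pi_k'$. Its expected revenue is at least $3/8$. An item that is not a prize earns at most $1/4$, so the output is a prize with probability at least $1/2$ in every environment. For an absolute constant $C_1$, this learner uses

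$$r\le C_1(K'/T_\gamma+\iota),\qquad n\le2C_1(K'+T_\gamma\iota)\le K^2.$$

**First class.** Take $m=\lfloor\min\{R,L/(5\iota)\}\rfloor$ and $K'=\lfloor\min\{K,mT_\gamma/(4C_1)\}\rfloor$. If the constant $C$ in the theorem is large, then $r<m$. This contradicts Lemma 15. So on this class the regret is at least

$$c\min\{K,\ RT_\gamma,\ LT_\gamma/\iota\}. \tag{4}$$

**Second class.** Take $m=\lfloor R\rfloor$ and put $X=Lm/(224C_1\iota)$. If $T_\gamma\iota\le X$, take $K'=\lfloor\min\{K,mT_\gamma/(4C_1),X\}\rfloor$. Then $r<m/2$ and $n\le Lm/(56\iota)$. This contradicts Lemma 16. So on this class the regret is at least

$$c\min\{K,\ RT_\gamma,\ LR/\iota\}. \tag{5}$$

If instead $T_\gamma\iota>X$, then (4) is at least $c\min\{K,T_\gamma\iota\}$. It therefore already implies (5), up to a constant.

Choosing the class that gives the larger of (4) and (5) proves the theorem. ∎
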